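# Partially Linear Regression with Arbitrary Regressors: Minimax Rates and the Attainable Efficiency Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=\beta'X+\theta(Z)+U$. The functions $\theta$ and $E[X|Z]$ are bounded, Hölder of known orders $a>0$ and $b\ge0$ in some coordinates of $Z$, and merely measurable in the others. Conditional fourth moments are bounded and $\mathrm{Var}(X|Z)$ is uniformly nonsingular. For every distribution of $Z$ and every $n\ge2$, we find the minimax error for $\beta$ up to constants that depend on neither. The upper bound uses knowledge of that distribution, unless $a,b\le1$. With homoskedastic errors we also find the exact upper limit in $n$ of the minimax risk, over Hölder balls whose radius then tends to infinity. It is given by the usual efficiency bound, computed from only those observations that have many neighbours within distance $n^{-1/(2a+2b)}$. Finally, no estimate is both efficient for all smooth regressions, under all distributions of $Z$, and root-$n$ consistent for all discrete $Z$.

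## 1. INTRODUCTION

The subject of this paper is the accuracy with which the coefficients of a semiparametric partially linear regression (SPLR) can be estimated when the regressors $Z$ in its unknown part have an arbitrary distribution.

The literature has mostly taken one type of regressor at a time. For continuous regressors, Robinson (1988) and Speckman (1988) constructed root-$n$ consistent estimates, and Chamberlain (1992) derived the efficiency bound. Let $s$ be the sum of the smoothness orders of the two unknown regression functions and $q$ the number of regressors. Donald and Newey (1994) showed that $s>q/2$ is enough, and Cattaneo, Jansson and Newey (2018) allowed a number of series terms proportional to $n$. Ritov and Bickel (1990) showed that without smoothness the bound may be unattainable. For the closely related expected conditional covariance, Robins et al. (2008, 2009) obtained the rate $n^{-2s/(2s+q)}$ when $s<q/2$ and $Z$ has a known or sufficiently smooth density.

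For discrete regressors, Delgado and Mora (1995), whose work is our starting point, proved that cell averages attain the bound with no smoothness at all. They extended the method to mixed regressors and discussed when a discrete variable with many values should be smoothed. Zeng et al. (2024) give rates for treatment effects when the number of cells is large. Armstrong and Kolesár (2018) derive optimal procedures conditionally on all regressors. That is a different criterion, since the least favourable regression may then depend on the realized $X$.

These results leave open which feature of the distribution of $Z$ matters, and what replaces the efficiency bound when it cannot be attained. We answer both questions in terms of the probabilities of small balls.

Section 2 gives the minimax error, up to constants, for every distribution of $Z$ and every sample size. Section 3 gives the exact asymptotic constant under homoskedasticity, and a least squares estimate that attains it with valid standard errors. Roughly, an observation contributes all of its information where the local dimension of the design is below $2s$, and none where it is above. Section 4 shows that efficiency for smooth regressions and efficiency for discrete regressors, each attainable by a single estimate, cannot be attained together. All proofs are in the appendix.

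Several tools are borrowed. Priors made of bumps with random signs are used by Bickel and Ritov (1988) and Robins et al. (2009). Lower bounds that exploit the isolation of random design points appear in Shen et al. (2020) and Kennedy et al. (2024). The U-statistic in proposition 1.1 is a reweighted form of the one in Robins et al. (2008), and our moment calculations for least squares follow Cattaneo, Jansson and Newey (2018). Ritov et al. (2014) observe that discarding regions of low smoothness can preserve the root-$n$ rate.

## 2. RATES OF CONVERGENCE WITH ARBITRARY REGRESSORS

We observe $n\ge2$ independent copies of $(Y,X,Z)$, where $X\in\mathbb R^p$ and

$$Y=\beta'X+\theta(Z)+U,\qquad E[U|X,Z]=0. \tag*{[2.1]}$$

Put $\xi(Z)=E[X|Z]$, $V=X-\xi(Z)$ and $\Sigma(Z)=E[VV'|Z]$. The vector $Z=(Z^{(1)},Z^{(2)})\in\mathbb R^{q_1}\times\mathbb R^q$ has an arbitrary distribution $\mu$, the *design*. Either block may be absent, and $Z^{(1)}$ need not be discrete.

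Smoothness is required in the second block only. For a Borel function $f$, let $\|f\|_a$ be the supremum over $z^{(1)}$ of the Hölder norm of order $a$ of $f(z^{(1)},\cdot)$. It bounds the derivatives up to order $\lceil a\rceil-1$ and the Hölder constants of the highest ones. If $a=0$ or $q=0$, it is the supremum norm. Fix $a>0$ and $b\ge0$, put $s=a+b$, and assume

$$|\beta|\le L,\qquad \|\theta\|_a\le L,\qquad \|\xi\|_b\le L, \tag*{[2.2]}$$

$$E[U^4|X,Z]\le K,\qquad E[|V|^4|Z]\le K,\qquad \Sigma(Z)\ge K^{-1}I. \tag*{[2.3]}$$

Here $L>0$ and $K\ge16(p+1)^2$. Let $\mathcal P(\mu,L)$ be the set of laws with design $\mu$ that satisfy [2.1]–[2.3]. Its minimax error is

$$e_n(\mu)=\inf\Big\{x:\ \text{some estimate } T_n \text{ has }\sup_{P\in\mathcal P(\mu,L)}P(|T_n-\beta|>x)\le1/4\Big\}.$$

Define neighbourhoods, and an effective sample size at resolution $h$, by

$$B(z,h)=\{\tilde z:\ \tilde z^{(1)}=z^{(1)},\ |\tilde z^{(2)}-z^{(2)}|_\infty\le h\},\qquad S_n(h)=nE\min\{1,\,n\mu(B(Z,h))\}.$$

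Set

$$\delta_n(\mu)=\min\Big\{1,\ \inf_{0<h\le1}\big[h^s+S_n(h)^{-1/2}\big]\Big\},\qquad r_n=n^{-1/(2s)}. \tag*{[2.4]}$$

Our basic estimate is the following. A *cell* of side $h$ is a set $\{z^{(1)}\}\times Q$, where $Q$ is a cube of the regular grid of mesh $h$ in $\mathbb R^q$. Let $k=\lceil\max(a,b)\rceil-1$. Let $M=M_h$ be the $n\times n$ residual projection from fitting a separate polynomial of degree $k$ in $Z^{(2)}$ within each cell. With the observations stacked, put

$$\hat\beta_h=(X'MX)^{-1}X'MY, \tag*{[2.5]}$$

or $0$ if the matrix is singular. There may be many more cells than observations, and an observation that is alone in its cell simply drops out. When $q=0$, [2.5] is the estimate of Delgado and Mora, apart from their leave-one-out weighting of cells.

**THEOREM 1:** *Under [2.1], [2.2] and [2.3], there is a constant $C$, depending only on $(a,b,p,q,K,L)$, such that for every $\mu$ and every $n\ge2$,*

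$$C^{-1}\delta_n(\mu)\le e_n(\mu)\le C\delta_n(\mu).$$

*If $a,b\le1$, the upper bound is attained without knowledge of $\mu$. Choose $\hat h$ to minimize $h^s+(\operatorname{tr}M_h)^{-1/2}$ over the powers of $1/2$ in $[r_n/2,1]$, and project $\hat\beta_{\hat h}$ onto $\{|\beta|\le L\}$.*

PROOF: In the appendix. ∎

The root-$n$ theory is governed by

$$\nu_n(z)=n\mu(B(z,r_n)), \tag*{[2.6]}$$

the expected number of observations within distance $r_n$ of $z$.

**COROLLARY 1.1:** *For fixed $\mu$, $e_n(\mu)=O(n^{-1/2})$ if and only if $\liminf_nE\min\{1,\nu_n(Z)\}>0$.*

PROOF: In the appendix. ∎

Since $C$ does not depend on $\mu$, theorem 1 also tells us when a discrete regressor should be smoothed in a finite sample. Let $Z=Z^{(2)}$ be uniform on a regular grid of $G$ points in $[0,1]^q$. Then $\mu(B(z,h))\asymp\max(h^q,1/G)$, so

$$e_n(\mu)\asymp n^{-1/2}+\min\{G^{1/2}/n,\ n^{-2s/(2s+q)}\}.$$

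The first entry in the minimum corresponds to exact matching. Smoothing improves the order of the error precisely when $G$ is of larger order than $\max(n,n^{2q/(2s+q)})$.

If $\max(a,b)>1$, we do not claim that rates slower than root-$n$ in [2.4] can be attained when $\mu$ is unknown.

## 3. THE ATTAINABLE EFFICIENCY BOUND WITH ARBITRARY REGRESSORS

Fix $\mu$, a number $\sigma>0$, and a Borel function $\Sigma(\cdot)$ with eigenvalues bounded away from $0$ and $\infty$. Assume

$$E[U^2|X,Z]=\sigma^2,\qquad \mathrm{Var}(X|Z)=\Sigma(Z). \tag*{[3.1]}$$

Let $\mathcal H(L)$ be the set of laws in $\mathcal P(\mu,L)$ that satisfy [3.1]. In the *Gaussian submodel*, $U$ and $V$ are independent and normal given $Z$. We take $K$ large enough for this submodel to satisfy [2.3].

Fix a vector $c\ne0$. Chamberlain's bound for $c'\beta$ is $\sigma^2c'\Phi^{-1}c$, where $\Phi=E\Sigma(Z)$. We replace it by

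$$\Phi_n(\lambda)=E\big[\Sigma(Z)\,1\{\nu_n(Z)\ge\lambda\}\big],\qquad v(\lambda)=\limsup_n\ \sigma^2c'\Phi_n(\lambda)^{-1}c, \tag*{[3.2]}$$

$$v^*=\lim_{\lambda\to\infty}v(\lambda),\qquad v_*=\lim_{\lambda\downarrow0}v(\lambda). \tag*{[3.3]}$$

A singular matrix gives the value $\infty$. The limits exist because $v(\lambda)$ is nondecreasing.

By lemma 2 of the appendix, $v^*$ is a nonincreasing function of $s$ with values in $(0,\infty]$. Call $s$ *critical* if it is a point of discontinuity. There are at most countably many critical values, and $v_*=v^*$ at all others.

Take integers $\ell_n\to\infty$, and define

$$h_n=(n\ell_n)^{-1/(2s)},\quad \hat\beta=\hat\beta_{h_n},\quad \hat\sigma^2=\frac{|M(Y-X\hat\beta)|^2}{\operatorname{tr}M},\quad \hat v=n\hat\sigma^2c'(X'MX)^{-1}c. \tag*{[3.4]}$$

**THEOREM 2:** *Suppose that [2.1]–[2.3] and [3.1] hold and that $v^*<\infty$. There is a sequence $\ell_n\to\infty$, depending only on $(\mu,\Sigma,s,c)$, such that for every $L$, uniformly over $\mathcal H(L)$,*

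$$(n/\hat v)^{1/2}c'(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,1),\qquad \hat v\le v^*+o_P(1).$$

*If $s$ is not critical, one may take $\ell_n=\lceil\log n\rceil$. The estimate then depends on $a$ and $b$ only.*

PROOF: In the appendix. ∎

No estimate does better, even one that knows $\mu$, $\Sigma$ and $\sigma$. Fix $x>0$ and write $\Psi(v)=P(|\mathcal N(0,v)|>x)$, with $\Psi(\infty)=1$. Define

$$R(L)=\limsup_n\ \inf_{T_n}\ \sup_{P\in\mathcal H(L)}P\big(n^{1/2}|T_n-c'\beta|>x\big).$$

**THEOREM 3:** *Under [2.1]–[2.3] and [3.1], the following hold for every design $\mu$.*

*(i) $\lim_{L\to\infty}R(L)=\Psi(v^*)$.*

*(ii) For every $L>0$, $\Psi(v_*)\le R(L)\le\Psi(v^*)$. In particular, $R(L)=\Psi(v^*)$ if $s$ is not critical.*

*(iii) For any sequence of estimates $T_n$, in the Gaussian submodel,*

$$\limsup_nP\big(n^{1/2}|T_n-c'\beta|>x\big)\ge\Psi(v_*)$$

*at every fixed $(\beta,\theta,\xi)$ outside a meagre subset of the Banach space with norm $|\beta|+\|\theta\|_a+\|\xi\|_b$.*

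PROOF: In the appendix. ∎

Part (iii) shows that the loss of information occurs at fixed distributions too. Since $\Phi-\Phi_n(\lambda)$ lies between two positive multiples of $P(\nu_n(Z)<\lambda)I$, we also obtain the following criterion.

**COROLLARY 3.1:** *The attainable variance $v^*$ equals Chamberlain's bound if and only if $\nu_n(Z)\to\infty$ in probability.* ∎

The bound is explicit in the main cases of interest.

1) *No smoothness.* If $q=0$, then $\nu_n(z)=n\mu(\{z\})$ and the attainable information matrix is $E[\Sigma(Z)1\{Z\text{ is an atom}\}]/\sigma^2$. Root-$n$ estimation is possible exactly when $Z$ has an atom, and cell averaging is then optimal. It reaches Chamberlain's bound exactly when $Z$ is discrete. The discreteness assumption of Delgado and Mora is therefore necessary.

2) *Local dimension.* Suppose that $d(z)=\lim_{r\downarrow0}\log\mu(B(z,r))/\log r$ exists almost everywhere in $[0,\infty]$, and that $P(d(Z)=2s)=0$. Then

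$$v_*=v^*=\sigma^2c'\big(E[\Sigma(Z)\,1\{d(Z)<2s\}]\big)^{-1}c.$$

3) *Censored regressors.* Let $Z=Z^{(2)}$ have independent coordinates, each equal to $0$ with probability $1/2$ and otherwise uniform on $(0,1)$. Let $\Sigma$ be constant. The ratio of Chamberlain's bound to $v^*$ is $P\{\mathrm{Bin}(q,1/2)<2s\}$. With $q=10$ this is $176/1024$ for $a=b=1$, and $968/1024$ for $a=b=2$. The condition $s>q/2$ fails in both cases.

## 4. PARTIALLY LINEAR REGRESSION WITH REGRESSORS OF UNKNOWN TYPE

So far the user has declared in which coordinates smoothness may be relied on. One would prefer a single procedure that needs no smoothness if $Z$ turns out to be discrete, and that exploits smoothness otherwise. No such procedure is fully efficient, even with one regressor.

Consider the laws that satisfy [2.1] with

$$Z\in(0,1],\quad X\in\{-1,1\},\quad |\beta|,|\theta|\le1,\quad|\xi|\le\tfrac12,\quad U\sim\mathcal N(0,1)\text{ independent of }(X,Z). \tag*{[4.1]}$$

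As usual, $T_n$ is *efficient* at such a law if

$$n^{1/2}(T_n-\beta)=\Phi^{-1}n^{-1/2}\textstyle\sum_iV_iU_i+o_P(1). \tag*{[4.2]}$$

Let $\mathcal D$ be the set of these laws with discrete $Z$. Let $\mathcal S$ be the set of those, with any design, for which $\theta$ and $\xi$ have infinitely differentiable versions on $[0,1]$.

The proof of Delgado and Mora's central limit theorem shows that their estimate is efficient throughout $\mathcal D$. Estimate [3.4], with $Z=Z^{(2)}$, $a=b=1$ and $\ell_n=\lceil\log n\rceil$, is efficient throughout $\mathcal S$. Indeed, $I-M$ has rank $O(1/h_n)=o(n)$, so $|MX-V|^2=o_P(n)$, and [4.2] follows from lemma 1 of the appendix.

**THEOREM 4:** *Under [2.1] and [4.1], if $T_n$ is efficient at every law in $\mathcal S$, then $n^{1/2}(T_n-\beta)$ is not bounded in probability at some law in $\mathcal D$.*

PROOF: In the appendix. ∎

Two models may thus each have an efficient estimate, with the same formula for the influence function, while their union has none. No uniformity is demanded here.

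Delgado and Mora showed that kernel smoothing does no asymptotic harm when the support points are a fixed distance apart. By theorem 4, the same cannot hold for all discrete designs, for any method that is efficient on $\mathcal S$, however its smoothing values are chosen from the data.

## APPENDIX

The constant $C$ may change from line to line. We write $k^*=\binom{k+q}{q}$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $H$. Also, $H^2$ is subadditive over products and is at most the chi-square divergence. Arrays carry the Euclidean norm. By Taylor's theorem, on a cell of side $h\le1$,

$$\theta\text{ and }\xi\text{ are within }Ch^a\text{ and }Ch^b\text{ of polynomials of degree }k. \tag*{[A.1]}$$

**Lemma 1.** *Let $h\le1$ be any function of $Z_1,\dots,Z_n$, and let $D=\operatorname{tr}M_h$. Then $|M\theta|^2\le CDh^{2a}$ and $|M\xi|^2\le CDh^{2b}$. Moreover,*

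$$X'MX=\textstyle\sum_iM_{ii}\Sigma(Z_i)+\xi'M\xi+\Delta,\qquad X'M(Y-X\beta)=\xi'M\theta+V'M\theta+X'MU,$$

*where $|\xi'M\theta|\le CDh^s$. Given the $Z_i$, the second moments of $\Delta$ and $X'MU$ are at most $CD$, and that of $V'M\theta$ is at most $CDh^{2a}$.*

PROOF: The matrix $M$ is block diagonal. A nonzero block with $m$ observations has trace at least $\max(1,m-k^*)$, so these blocks contain at most $(k^*+1)D$ observations. The deterministic bounds follow from [A.1] and the Cauchy–Schwarz inequality.

By [2.3], the entries of $V'MV$ have conditional variance at most $C\sum_{i,l}M_{il}^2=CD$. The conditional second moments of $V'M\xi$ and $V'M\theta$ are at most $C|M\xi|^2$ and $C|M\theta|^2$. That of $X'MU$ is at most $CE[|MX|^2\mid Z_1,\dots,Z_n]\le CD$. ∎

**Proof of theorem 1:** Let $\mu_j$ be the masses of the countably many cells of side $h$ that have positive mass. Put $\omega_j=\min(1,n\mu_j)$ and $W=\sum_j\omega_j\mu_j$. The set $B(z,h)$ is covered by the $3^q$ cells equal or adjacent to the cell of $z$. If $\mu(B(z,h))>0$, then $z^{(1)}$ is an atom of $Z^{(1)}$, so almost every such $z$ lies in a cell of positive mass. Since $\mu_j\omega_l\le\mu_j\omega_j+\mu_l\omega_l$,

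$$S_n(h)\le2\cdot3^q\,nW. \tag*{[A.2]}$$

For the upper bounds we may assume that $\delta_n(\mu)$ is below a small constant, because $|\beta|\le L$. The theorem follows from propositions 1.1–1.3.

**Proposition 1.1.** $e_n(\mu)\le C\delta_n(\mu)$.

PROOF: Choose $h$ with $h^s+S_n(h)^{-1/2}\le2\delta_n(\mu)$. Let $1_j$ be the indicator of cell $j$. Let $\Pi_j$ be the projection in $L^2(\mu)$ onto the polynomials of degree $k$ multiplied by $1_j$. Its kernel satisfies $\iint\Pi_j^2\,d\mu\,d\mu\le k^*$. For a variable $F$, put

$$G(F)=\sum_j\omega_j\Big[\frac1n\sum_i1_j(Z_i)X_iF_i-\frac1{n(n-1)}\sum_{i\ne l}X_i\Pi_j(Z_i,Z_l)F_l\Big].$$

With $m_F=E[F|Z]$,

$$EG(F)=\sum_j\omega_j\Big[E\{1_j\mathrm{Cov}(X,F|Z)\}+\int1_j(\xi-\Pi_j\xi)(m_F-\Pi_jm_F)\,d\mu\Big].$$

Hence $EG(X')\ge(W/K)I$ and, by [A.1], $|EG(\theta+U)|\le CWh^s$.

For these two choices of $F$, apply Hoeffding's decomposition. The cells are disjoint, the $\Pi_j$ are contractions, and $\xi$ and $m_F$ are bounded. So the linear terms have variance at most $Cn^{-1}\sum\omega_j^2\mu_j$. The degenerate term has variance at most $Cn^{-2}\sum\omega_j^2$. Both are at most $CW/n$.

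The estimate $T_n=G(X')^{-1}G(Y)$ has error $G(X')^{-1}G(\theta+U)$. By [A.2], $nW$ exceeds a large constant. Chebyshev's inequality now bounds the error by $C\{h^s+(nW)^{-1/2}\}\le C\delta_n(\mu)$ with probability at least $3/4$. ∎

**Proposition 1.2.** *If $a,b\le1$, the estimate described in theorem 1 has error at most $C\delta_n(\mu)$ with probability at least $3/4$.*

PROOF: The function $S_n$ is nondecreasing and $S_n\le n$. So some $h$ in the permitted set has $h^s+S_n(h)^{-1/2}\le C\delta_n(\mu)$. Since $k=0$, the trace at this $h$ is $D=\sum_j(m_j-1)_+$, where $m_j$ is the number of observations in cell $j$. Thus

$$ED=\sum_j\mu_j\sum_{i=0}^{n-1}\{1-(1-\mu_j)^i\}\ge nW/C.$$

Deleting an observation lowers $D$ by one if it shares its cell, and otherwise leaves $D$ unchanged. At most $2D$ observations share a cell, so the Efron–Stein inequality gives $\mathrm{Var}\,D\le2ED$.

By [A.2], with probability at least $7/8$ the criterion at $h$, and hence at $\hat h$, is at most $C\delta_n(\mu)$. On this event $\hat D=\operatorname{tr}M_{\hat h}$ exceeds a large constant. By lemma 1, with conditional probability at least $7/8$, we have $X'M_{\hat h}X\ge\hat DI/(2K)$ and the error is at most $C(\hat h^s+\hat D^{-1/2})$. ∎

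**Proposition 1.3.** $e_n(\mu)\ge\delta_n(\mu)/C$.

PROOF: Write $\delta=\delta_n(\mu)$ and define $h$ by $h^s=\delta/2$. Then $S_n(h)\le4/\delta^2$.

Take a smooth $\phi\ge0$, supported in $(-1,1)^q$, with $\sum_{l\in\mathbb Z^q}\phi(u-l)^2=1$ for all $u$. Partition $\mathbb R^{q_1}$ into equal dyadic cubes $Q$. For $j=(Q,l)$, put

$$\phi_j(z)=1\{z^{(1)}\in Q\}\,\phi(2z^{(2)}/h-l),\qquad A_j=\{\phi_j\ne0\}.$$

Every point lies in at most $2^q$ of the sets $A_j$. If $z\in A_j$, then $A_j\subset Q\times\{u:|u-z^{(2)}|_\infty\le h\}$, and this product decreases to $B(z,h)$ as the partition is refined. By dominated convergence, a fine enough partition satisfies

$$\sum_jn\mu(A_j)\min\{1,n\mu(A_j)\}\le2^q\{S_n(h)+1\}\le C/\delta^2. \tag*{[A.3]}$$

Call $j$ *light* if $n\mu(A_j)\le\eta$, where $\eta\le1$ is a constant chosen below. With signs $e_j,f_j=\pm1$ and sums over light $j$, set

$$\xi=\rho_X\sum e_j\phi_j,\qquad\theta=\rho_Y\sum f_j\phi_j,\qquad\rho_X=\alpha h^b,\quad\rho_Y=\alpha h^a.$$

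Let $X$ and $Y$ take the values $\pm1$, with $E[X|Z]=\xi$ and $E[Y|X,Z]=\beta X+\theta$. If $p>1$, complete $X$ with independent fair signs whose coefficients are zero. For a small constant $\alpha$ and $|\beta|\le\rho_X\rho_Y$, these laws lie in $\mathcal P(\mu,L)$, and $|\xi|,|\theta|,|\beta|\le1/4$.

We compare two priors. Under the first, $\beta=0$ and all signs are independent and fair. Under the second, $\beta=\tau\in(0,\rho_X\rho_Y]$ and the pairs $(e_j,f_j)$ are independent with probabilities $(1+\gamma ef)/4$, where $\gamma=-\tau/(\rho_X\rho_Y)$.

Condition on the $Z_i$, and join two observations if they lie in a common light $A_j$. The connected components are independent under both priors. A component of size $m$ has probability function $4^{-m}E[F_1F_2]$, where the expectation is over the signs and

$$F_1=\prod_i\{1+x_i\xi(Z_i)\},\qquad F_2=\prod_i\{1+y_i(\beta x_i+\theta(Z_i))\}.$$

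All factors lie in $[1/2,3/2]$. Changing $\beta$ from $0$ to $\tau$ changes $F_1F_2$ by at most $m\tau(3/2)^{2m}$.

Next change the laws of the at most $2^qm$ relevant pairs, one at a time. The function $F_1$ involves only the signs $e$, and $F_2$ only the signs $f$. So, given the other pairs, each step changes the expectation by

$$|\gamma\,E_{e_j}[e_jF_1]\,E_{f_j}[f_jF_2]|\le|\gamma|\rho_X\rho_Ym^2(3/2)^{2m}=\tau m^2(3/2)^{2m},$$

where $E_{e_j}$ and $E_{f_j}$ average over a fair sign. Since $E[F_1F_2]\ge4^{-m}$, the component contributes at most $C_1^m\tau^2$ to $H^2$, with $C_1$ depending only on $q$.

An isolated observation that lies only in light sets contributes nothing. Under both priors it has

$$E[F_1F_2]=1+xy(\beta+E[\xi\theta])=1,$$

because $\sum_j\phi_j^2=1$. By [A.3], the expected number of the other isolated observations is at most $C/(\eta\delta^2)$.

A component of size $m\ge2$ has a spanning tree. There are at most $\binom nm m^{m-2}\le(en)^m$ trees on $m$ of the observations. A new point is joined to a given one with probability at most $2^q\eta/n$. Integrating out leaves until one edge remains, the expected number of components of size $m$ is at most

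$$e^m(2^q\eta)^{m-2}\,n^2\sum_{j\text{ light}}\mu(A_j)^2\le Ce^m(2^q\eta)^{m-2}/\delta^2.$$

Choose $\eta$ with $C_1e2^q\eta\le1/2$, and sum over $m$. The two mixtures have the same design, so they satisfy $H^2\le C\tau^2/\delta^2$. If $\tau$ is a small enough multiple of $\delta$, their total variation distance is below $1/2$. No estimate is then within $\tau/3$ of $\beta$ with probability $3/4$ under both. ∎

**Proof of corollary 1.1:** We have $S_n(r_n)=nE\min\{1,\nu_n(Z)\}$, which gives sufficiency. Conversely, suppose that for all large $n$ some $t_n$ satisfies $t_n^s+S_n(t_n)^{-1/2}\le Cn^{-1/2}$. Take an integer $A\ge\max(1,C^2)$. Then $t_{An}\le r_n$, and $S_n(r_n)\ge A^{-2}S_{An}(t_{An})\ge n/(AC^2)$. ∎

**Lemma 2.** *Let $0<s_0<s$ and $0<\lambda_N=O(\log^2N)$. With $\Phi_N$ computed at smoothness $s$,*

$$\limsup_N\sigma^2c'\Phi_N(\lambda_N)^{-1}c\le v_*(s_0).$$

*In particular, $v^*(s)\le v_*(s_0)\le v^*(s_0)$.*

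PROOF: Fix $\lambda>0$ and put $N_0=\lceil N^{s_0/s}\rceil$. Then $N_0^{-1/(2s_0)}\le N^{-1/(2s)}$, and eventually $\lambda/N_0\ge\lambda_N/N$. So the set $\{\nu_{N_0}\ge\lambda\}$ at smoothness $s_0$ is contained in the set $\{\nu_N\ge\lambda_N\}$ at smoothness $s$. Take upper limits and let $\lambda\downarrow0$. ∎

**Proof of theorem 2:** Write $\ell=\ell_n$ and $\bar\Phi_n=\Phi_{n\ell}(\ell^2)$. We first arrange that

$$\limsup_n\sigma^2c'\bar\Phi_n^{-1}c\le v^*. \tag*{[A.4]}$$

This holds for each constant $\ell$, and therefore, by a diagonal argument, for some $\ell_n\to\infty$. If $s$ is not critical, it holds for $\ell_n=\lceil\log n\rceil$, by lemma 2 with $s_0\uparrow s$. The eigenvalues of $\bar\Phi_n$ have bounded ratios, so [A.4] bounds them away from zero.

Call a cell *heavy* if its mass is at least $\ell^{1/2}/n$. There are at most $n\ell^{-1/2}$ heavy cells. Hence the sum of $1-M_{ii}$ over their observations is at most $k^*n\ell^{-1/2}$.

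If $\nu_{n\ell}(z)\ge\ell^2$, the $3^q$ cells around $z$ have total mass at least $\ell/n$. At most $3^qn/\ell$ cells have this property, and those among them that are not heavy have total mass at most $3^q\ell^{-1/2}$. Chebyshev's inequality and lemma 1 now give

$$n^{-1}X'MX\ge n^{-1}\textstyle\sum_iM_{ii}\Sigma(Z_i)-o_P(1)I\ge\bar\Phi_n-o_P(1)I. \tag*{[A.5]}$$

In particular, $\operatorname{tr}M\ge n/C$ with probability tending to one.

Since $nh_n^s=(n/\ell)^{1/2}$ and $h_n^a\to0$, lemma 1 also gives $X'M\theta=o_P(n^{1/2})$. Thus

$$c'(\hat\beta-\beta)=c'(X'MX)^{-1}X'MU+o_P(n^{-1/2}).$$

Given all regressors, the leading term is a sum of independent centred variables with variance $\sigma^2c'(X'MX)^{-1}c$. This variance is of exact order $1/n$ in probability. By the Berry–Esseen inequality, the standardized sum is asymptotically standard normal provided that $\max_i|(MX)_i|^2=o_P(n)$.

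To check this, note first that $E|(MV)_i|^4\le C$, so $\max_i|(MV)_i|^2=O_P(n^{1/2})$. Next, in any cell, let $m_0$ be the number of observations whose $Z$ differs from the most frequent value there. Because $M$ annihilates constants within cells, $|(M\xi)_i|^2\le Cm_0$. Now $m_0^2$ is at most the number of ordered pairs with $0<|Z_i-Z_l|_\infty\le h_n$. That number has expectation $o(n^2)$, since $h_n\to0$. So $\max_i|(M\xi)_i|^2=o_P(n)$.

Finally, $U'MU$ has conditional mean $\sigma^2\operatorname{tr}M$ and conditional variance at most $Cn$. Also $|M\theta|^2=o(n)$ and $|MX(\hat\beta-\beta)|^2=O_P(1)$. Hence $\hat\sigma^2\to\sigma^2$ in probability, and [A.4] and [A.5] give the bound on $\hat v$. Every bound used is uniform over $\mathcal H(L)$. ∎

**Proof of theorem 3:** Theorem 2 gives $R(L)\le\Psi(v^*)$, an inequality that is trivial if $v^*=\infty$. For the lower bounds we use the Gaussian submodel and rescale $Y$ so that $\sigma=1$. The first proposition shows that correlation between small perturbations of $\xi$ and $\theta$ can hide a change in $\beta$.

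**Proposition 3.1.** *Fix points $z_1,\dots,z_m$, numbers $\phi_i\in[0,1]$ and $\rho_X,\rho_Y\in(0,1]$, and a symmetric matrix $\Gamma$ with $\|\Gamma\|\le K$. Let $|\tau|\le1$, and suppose that $\gamma=-\Gamma\tau/(\rho_X\rho_Y)$ has $|\gamma|_1\le1/2$. Draw $(e,f)\in\{\pm1\}^p\times\{\pm1\}$ with probabilities $2^{-p-1}(1+f\gamma'e)$. Let $\Lambda_\tau$ be the law of*

$$X_i=\rho_X\phi_ie+V_i,\qquad Y_i=\tau'X_i+\rho_Y\phi_if+U_i,\qquad i\le m,$$

*where $V_i\sim\mathcal N(0,\Sigma(z_i))$ and $U_i\sim\mathcal N(0,1)$ are independent of one another and of the signs. Then $H^2(\Lambda_\tau,\Lambda_0)\le Cm^4|\tau|^2$. If $m=1$,*

$$H^2(\Lambda_\tau,\Lambda_0)\le C|\tau|^2\{\|\Sigma(z_1)-\phi_1^2\Gamma\|^2+o(1)\},$$

*uniformly as $\rho_X,\rho_Y,\tau\to0$. Here $C$ depends only on $p$ and $K$.*

PROOF: Under $\Lambda_0$ the arrays $X$ and $Y$ are independent. Call their densities $g_X$ and $g_Y$. The corresponding posterior means of the signs are

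$$\bar e(x)=E_0[e|X=x],\qquad \bar f(w)=E_0[f|Y=w]=\tanh\big(\rho_Y\textstyle\sum\phi_iw_i\big).$$

For $u\in[0,1]$, the density of $\Lambda_{u\tau}$ is

$$g_X(x)\,g_Y(w)\,\{1+u\gamma'\bar e(x)\bar f(w)\},\qquad w_i=y_i-u\tau'x_i.$$

The factor in braces lies in $[1/2,3/2]$. The score with respect to $u$ is

$$\sum_i\tau'x_i(w_i-\rho_Y\phi_i\bar f)-\tau'\Gamma\frac{\bar e}{\rho_X}\cdot\frac{\bar f/\rho_Y-u(1-\bar f^2)\sum_i\phi_i\tau'x_i}{1+u\gamma'\bar e\bar f}. \tag*{[A.6]}$$

The posterior probabilities of $e$ are proportional to $\exp(\rho_Xe'\zeta)$ times an even function of $e$ that does not involve $x$, where $\zeta=\sum\phi_i\Sigma(z_i)^{-1}x_i$. So $\bar e$ vanishes at $\zeta=0$, and its derivative in $\zeta$ is $\rho_X$ times a covariance matrix of norm at most $p$. Therefore $|\bar e|/\rho_X\le C\sum|x_i|$. Also $|\bar f|/\rho_Y\le\sum|w_i|$.

It follows that [A.6] is at most $C|\tau|\{1+\sum(|x_i|+|w_i|)\}^2$ in absolute value. Under $\Lambda_{u\tau}$, the $x_i$ and $w_i$ have uniformly bounded moments of each order. The Fisher information is thus $\mathcal I(u)\le Cm^4|\tau|^2$, and the first claim follows from $H^2\le\frac14\int_0^1\mathcal I(u)\,du$.

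Now let $m=1$ and $\rho_X,\rho_Y,\tau\to0$. Uniformly for bounded $(x,w)$,

$$\bar e/\rho_X-\phi_1\Sigma(z_1)^{-1}x\to0,\qquad\bar f/\rho_Y-\phi_1w\to0,\qquad\gamma'\bar e\bar f\to0.$$

So [A.6] equals $\tau'\{\Sigma(z_1)-\phi_1^2\Gamma\}\Sigma(z_1)^{-1}xw+o(|\tau|)$. By the polynomial bound above, the remainder is also $o(|\tau|)$ in mean square. This gives the second claim. ∎

**Proposition 3.2.** *Fix a parameter $(\beta_0,\theta_0,\xi_0)$ of finite norm, and $\epsilon>0$. There is a constant $A$ such that the following holds for all small $\alpha>0$ and all $\lambda>0$. Over the ball of radius $A(\alpha+\lambda^{1/2}/\alpha)$ around that parameter,*

$$\limsup_n\inf_{T_n}\sup P(n^{1/2}|T_n-c'\beta|>x)\ge\limsup_N\Psi\big(c'\{\Phi_N(\lambda)+\epsilon I\}^{-1}c\big)-\epsilon.$$

PROOF: Suppose first that the centre is zero. Let $t\sim\mathcal N(0,2I/\epsilon)$, and choose $t_0$ with $P(|t|>t_0)\le\epsilon/4$. Let $\delta\in(0,1/4)$ be a constant, chosen below in terms of $\epsilon$. For large $N$ we use the sample size

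$$n=\lfloor\delta N/\lambda\rfloor.$$

At this sample size, sets of mass below $\lambda/N$ seldom hold two observations.

*Boxes.* Take a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on $[\delta,1-\delta]^q$. Place a rescaled copy in each cube of a grid of mesh $r_N$ in $\mathbb R^q$, and call the sum $\phi$. Averaging over translations of the grid shows that one of them has $P(\phi(Z^{(2)})\ne1)\le2q\delta$.

A *box* is the product of a dyadic cube in $\mathbb R^{q_1}$, of a common side at most $1/N$, and a cube of this grid. It is *light* if its mass is below $\lambda/N$. As the dyadic side decreases, the mass of the box of $z$ decreases to a number not exceeding $\mu(B(z,r_N))$. So we can choose that side to satisfy

$$P\{\nu_N(Z)<\lambda\text{ and the box of }Z\text{ is not light}\}\le1/N. \tag*{[A.7]}$$

Approximate $\Sigma$ within $\delta$ in mean square by a continuous, compactly supported, symmetric matrix function of norm at most $K$. Let $\Gamma(z)$ be its value at the centre of the box of $z$. For large $N$,

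$$E\|\Sigma(Z)-\phi(Z^{(2)})^2\Gamma(Z)\|^2\le C\delta. \tag*{[A.8]}$$

*The prior.* For $|t|\le t_0$, put $\beta=\tau=t/n^{1/2}$ and

$$\rho_X=\alpha r_N^b,\qquad\rho_Y=4p^{1/2}Kt_0(\lambda/\delta)^{1/2}\alpha^{-1}r_N^a.$$

Since $r_N^s=N^{-1/2}$, the condition $|\gamma|_1\le1/2$ holds for large $N$. Independently in each light box, draw signs as in proposition 3.1 and set $\xi=\rho_X\phi e$ and $\theta=\rho_Y\phi f$. Set $\xi=0$ and $\theta=0$ elsewhere. Derivatives of $\phi$ of order $j$ are $O(r_N^{-j})$. Hence $\|\xi\|_b+\|\theta\|_a\le\frac12A(\alpha+\lambda^{1/2}/\alpha)$ for a constant $A$ free of $\alpha$, $\lambda$ and $N$.

*Light boxes carry almost no information.* Let $P_t$ be the resulting law of the sample. Let $Q_t$ be the law in which, given the $Z_i$, the light boxes are generated with $t=0$ and the other boxes with $t$. The law $Q_t$ makes sense for every $t$.

A light box of mass $\mu_j$ has $n\mu_j\le\delta$. The factorial moments of its count $m_j$ therefore give $E[m_j^41\{m_j\ge2\}]\le C\delta n\mu_j$. Apply proposition 3.1 conditionally on the $Z_i$, using [A.8] for the boxes with one observation. For small $\alpha$ and large $N$, we get

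$$H^2(P_t,Q_t)\le Ct_0^2\delta\qquad(|t|\le t_0).$$

Choose $\delta$ so that the total variation distance is at most $\epsilon/4$.

*The other boxes.* Under $Q_t$, only the observations outside light boxes depend on $t$. They satisfy $Y_i=t'X_i/n^{1/2}+U_i$, with $X_i\sim\mathcal N(0,\Sigma(Z_i))$ given $Z_i$. The posterior of $t$ is therefore normal with precision $J+\epsilon I/2$, where $J$ is $n^{-1}\sum X_iX_i'$ over these observations. By [A.7], $J\le\Phi_N(\lambda)+\epsilon I/2$ with probability tending to one.

Among intervals of given length, the centred one has the largest normal probability. So every estimate of $c't$ errs by more than $x$ with Bayes probability at least

$$\Psi\big(c'\{\Phi_N(\lambda)+\epsilon I\}^{-1}c\big)-o(1).$$

Restricting to $|t|\le t_0$ and returning to $P_t$ costs at most $\epsilon/2$.

*A general centre.* Add $\xi_0(Z)$ to $X$, and add $\beta_0'\{X+\xi_0(Z)\}+\theta_0(Z)$ to $Y$. This one-to-one transformation sends the parameter $(\tau,\theta,\xi)$ to

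$$(\beta_0+\tau,\ \theta_0+\theta-\tau'\xi_0,\ \xi_0+\xi).$$

The function $\tau'\xi_0$ may not be smooth enough. Replace it by $\tau'g$, where $g$ is smooth, has compact support, and satisfies $t_0\|g-\xi_0\|_{L^2(\mu)}\le\epsilon/4$. By Pinsker's inequality, this moves the law of the sample by at most $\epsilon/4$ in total variation. Since $|\tau|+\|\tau'g\|_a\to0$, the resulting parameters lie in the required ball. ∎

We can now finish the proof of theorem 3. As $\epsilon\to0$,

$$\Psi\big(c'\{\Phi_N(\lambda)+\epsilon I\}^{-1}c\big)-\Psi\big(c'\Phi_N(\lambda)^{-1}c\big)\to0$$

uniformly in $N$ and $\lambda$. Indeed, if $P(\nu_N(Z)\ge\lambda)\ge\epsilon^{1/2}$, the ratio of the two variances is within a factor $1+K\epsilon^{1/2}$ of one. Otherwise both variances are at least $|c|^2/(K\epsilon^{1/2}+\epsilon)$.

With centre zero, proposition 3.2 thus gives $\lim_LR(L)\ge\Psi(v(\lambda))$ for every $\lambda$. This proves (i).

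Given any centre and any radius, fix $\epsilon$, and then take first $\alpha$ and then $\lambda$ so small that the ball in the proposition fits inside the given one. Since $v(\lambda)\ge v_*$ and $\epsilon$ is arbitrary, the upper limit of the minimax risk over every ball is at least $\Psi(v_*)$. This proves (ii).

For (iii), consider for integers $j,l\ge1$ the set of parameters at which

$$P(n^{1/2}|T_n-c'\beta|>x)\le\Psi(v_*)-1/j\quad\text{for all }n\ge l.$$

Convergence of parameters implies convergence of laws in total variation, so this set is closed by Fatou's lemma. We have just shown that it contains no ball. The union of these countably many sets is meagre, and (iii) holds outside it. ∎

**Proof of theorem 4:** Call a law in [4.1] *simple with gap $u>0$* if its design is Lebesgue measure on $(0,u]$ plus finitely many atoms in $(u,1]$, and $\theta=\xi=0$ on $(0,u]$. Simple laws belong to $\mathcal S$.

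Let $P$ be simple with gap $u$ and coefficient $\beta$. Fix $t>0$ and put $\tau=t/n^{1/2}$. Divide $(0,u]$ into $n^3$ equal intervals and leave the first unchanged. Independently in each of the others, move all the mass to a uniformly drawn point, draw a fair sign $e$, and set $\xi=e/2$ and $\theta=-2\tau e$ at that point. Replace $\beta$ by $\tilde\beta=\beta+\tau$. For large $n$ and $|\beta|<1$, the result is a random simple law $\tilde P$ with gap $u/n^3$.

With probability $1-O(1/n)$, no observation falls in the first interval and no two share an interval. Condition on such an allocation and average over the construction. The observations in $(0,u]$ are then independent. For each of them, $Z$ is uniform on its interval, $X$ is a fair sign, and

$$Y=\beta X+\zeta+U,\qquad\zeta=\tau(X-2e).$$

Because $E[e|X]=X/2$, the variable $\zeta$ is conditionally centred, and $|\zeta|\le3\tau$. Let $\tilde\zeta$ be a conditionally independent copy. The conditional chi-square divergence of $\zeta+U$ from $U$ is $E[\exp(\zeta\tilde\zeta)|X]-1=O(n^{-2})$.

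Hence the average of $\tilde P^n$ is within $o(1)$ in total variation of $Q_n^n$, where $Q_n$ is obtained from $P$ by adding $\tau X1\{Z>u\}$ to $Y$. The log-likelihood ratio of $Q_n^n$ to $P^n$ is

$$\tau\sum_{Z_i>u}X_iU_i-t^2(1-u)/2+o_P(1),$$

and $E[VX1\{Z>u\}]=\Phi-u$. By [4.2] and Le Cam's third lemma, under $Q_n^n$,

$$n^{1/2}(T_n-\tilde\beta)\xrightarrow{d}\mathcal N(-tu/\Phi,\ 1/\Phi).$$

Given $j$, take $t$ large. Then, for every large $n$, some realization $\tilde P$ satisfies

$$\tilde P\big(n^{1/2}|T_n-\tilde\beta|>j\big)>3/4. \tag*{[A.9]}$$

Start from the simple law with $u=1$ and $\beta=0$, and apply this step for $j=1,2,\dots$. We obtain laws $P_j$ with coefficients $\beta_j$, gaps $u_j\le n_j^{-3}$ and increments $\tau_j$, such that [A.9] holds at $n_j$. Choose the $n_j$ increasing so fast that $\tau_j\le2^{-j}/n_{j-1}$, where $n_0=1$.

An atom, once created, keeps its mass and its values of $\theta$ and $\xi$. Since $u_j\to0$, the atoms have total mass one. Together with $\beta_\infty=\sum_j\tau_j$, they define a law $P_\infty\in\mathcal D$.

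We have $|\beta_\infty-\beta_j|\le1/n_j$. So the total variation distance between $P_\infty^{n_j}$ and $P_j^{n_j}$ is at most $n_ju_j+n_j^{-1/2}$, which tends to zero. By [A.9],

$$P_\infty\big(n_j^{1/2}|T_{n_j}-\beta_\infty|>j-1\big)>1/2$$

for all large $j$. ∎
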